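# ON WORST-CASE MAPPINGS IN FIXED DIMENSION FOR A DOUBLE INERTIAL MANN-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ezugorie recently proposed an anchored double inertial method for Bregman demigeneralized fixed point and variational inequality problems. We prove lower bounds for this method when it starts at a constant anchor. Our hard mappings act in a dimension independent of the number $N$ of steps. They are chosen *before* the inertial parameters $\alpha_{n,1},\alpha_{n,2}$ and the anchoring weights $\gamma_n$, which may therefore be tuned with full knowledge of the mapping.

First, fix the relaxation and a compact parameter range with $\alpha_{n,1}\ne-1$ and $0\le\gamma_n<1$. For each $N$ we construct a quasi-nonexpansive mapping of a Euclidean space, with dimension and Lipschitz constant independent of $N$, on which the first $N$ residuals of every run are at least $1/(8\sqrt N)$ times the initial distance. This order is attained without inertia. Second, for every kernel satisfying Ezugorie's assumptions in dimension at least six and every fixed relaxation, a single demiclosed Borel mapping forces arbitrarily slow convergence for all real parameters with $\alpha_{n,1}\ne-1$ and $\gamma_n\ne1$. In dimension at least twelve, if measurability is dropped, the relaxation may also be any nonzero sequence, and we obtain the exact worst-case residual for firmly quasi-nonexpansive mappings.

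**Keywords.** Double inertial method, Demigeneralized mapping, Bregman distance, Lower bound, Rate of convergence.

**2020 Mathematics Subject Classification:** 47H09, 47J26, 90C25, 90C60.

## 1. Introduction

Let $C$ be a closed convex subset of a real reflexive Banach space $E$, let $A:E\to E^*$ be monotone, and let $T:C\to E$. Many iterative methods look for a fixed point $x$ of $T$ that also satisfies
$$\langle Ax,y-x\rangle\ge0\qquad\text{for all }y\in C.$$
Outside Hilbert space, such methods are usually analysed through the Bregman distance
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$$
of a convex kernel $f$.

Ezugorie [6] introduced a method of this kind for Bregman demigeneralized mappings. Each step extrapolates in $E^*$ along the last two displacements, with weights $\alpha_{n,1}$ and $\alpha_{n,2}$. It then applies a Bregman projection, a resolvent of $A$ and a relaxation of $T$, and moves towards an anchor with weight $\gamma_n$. The main theorem of [6] asserts strong convergence without a rate. The inertial terms are put forward there as a means of acceleration, and their adaptive choice is proposed for further study. We ask how much any such choice can achieve.

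The classical lower bounds do not answer this question in a space of given dimension. Those of Nemirovsky and Yudin [12], Nesterov [13], and Park and Ryu [14] apply to all span methods, but need a dimension that grows with $N$. They cannot avoid this, since the ellipsoid method reduces the residual of a quasi-nonexpansive mapping of $\mathbb R^d$ geometrically [4]. Blanchard's polynomial lower bounds for feasibility problems with few bits of memory [3] also need the dimension to grow with the accuracy.

Other lower bounds restrict how the coefficients are chosen. Arjevani and Shamir [1] and Goujaud, Taylor and Dieuleveut [7] fix them before the instance. Kuruzov, Dorofeev and Gasnikov [9] treat exact minimization over certain windows of past directions, and Lerman and Zhang [10] treat windowed Anderson acceleration. Such restrictions matter. For example, the conjugate gradient method is an inertial method with instance-dependent coefficients, and it solves a positive definite system in $\mathbb R^d$ in at most $d$ steps.

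We construct mappings that act in a fixed dimension and are hard for a whole range of parameter sequences at once. Throughout, the method starts at a constant anchor $u$, the degenerate values $\alpha_{n,1}=-1$ and $\gamma_n=1$ are excluded, and $p$ denotes the unique fixed point.

- Theorem 3.3 gives the optimal residual order $N^{-1/2}$ for uniformly Lipschitz quasi-nonexpansive mappings of a Euclidean space. The relaxation is fixed and the other parameters lie in a compact range.
- Theorem 3.4 treats general kernels, unbounded parameters and all $n$ simultaneously, using mappings that are demiclosed but possibly discontinuous.
- Corollary 3.5 shows that, for demiclosed firmly quasi-nonexpansive mappings in dimension at least twelve, the worst-case Bregman residual of the best-tuned method is exactly $D_f(p,u)/N$. Picard iteration already guarantees this value.

To our knowledge, lower bounds with this order of quantifiers were not known in fixed dimension.

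Confining the iterates to a chain of subspaces is the classical idea of [12, 13], and periodic hard trajectories appear in [7]. Storing information in auxiliary coordinates of the iterate was used by Schliserman, Sherman and Koren [15] in learning theory. The recursion in Theorem 3.4(b) follows the pattern of Mazurkiewicz's two-point set [11]. The main new step in Theorem 3.3 is to dilute old directions until a relaxed quasi-nonexpansive step can erase them exactly. A bounded number of dimensions can then be reused.

Section 2 collects definitions and lemmas. Section 3 states the algorithm and proves the lower bounds, and Section 4 discusses their scope.

## 2. Preliminaries

By a *kernel* we mean a function $f:E\to\mathbb R$ satisfying condition (C1) of [6]. That is, $f$ is Legendre and strongly coercive, and it is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Strong coercivity has its usual meaning: $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The three-point identity reads
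$$D_f(x,y)+D_f(y,z)-D_f(x,z)=\langle\nabla f(z)-\nabla f(y),x-y\rangle.\tag{2.1}$$

**Lemma 2.1.** *(See [2, 5].) Let $f$ be a kernel. Then $f^*$ is finite, differentiable and strictly convex on $E^*$. The gradient $\nabla f$ is bounded on bounded sets and is a homeomorphism of $E$ onto $E^*$ with inverse $\nabla f^*$. If $\{x_k\}$ is bounded and $D_f(y_k,x_k)\to0$, then $\|y_k-x_k\|\to0$.*

**Definition 2.2.** Let $T:E\to E$ have a nonempty fixed point set $F(T)$. The inequalities below are required for all $x\in E$ and $q\in F(T)$.

1. $T$ is *$(\eta,0)$-Bregman demigeneralized* if $\langle\nabla f(x)-\nabla f(Tx),x-q\rangle\ge(1-\eta)D_f(x,Tx)$.
2. $T$ is *quasi-nonexpansive* if $D_f(q,Tx)\le D_f(q,x)$.
3. $T$ is *firmly quasi-nonexpansive* if $D_f(q,Tx)+D_f(Tx,x)\le D_f(q,x)$.

We call $T$ *demiclosed* if $x_k\rightharpoonup x$ and $\|x_k-Tx_k\|\to0$ imply $x\in F(T)$.

By (2.1), the quasi-nonexpansive mappings are exactly the $(0,0)$-Bregman demigeneralized ones. Hence every demiclosed quasi-nonexpansive mapping is admissible in [6].

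The following standard estimates describe the iteration without inertia or anchoring.

**Lemma 2.3.** *Let $p\in F(T)$, $\kappa\in(0,1]$, $x_1=u$ and $\nabla f(x_{n+1})=(1-\kappa)\nabla f(x_n)+\kappa\nabla f(Tx_n)$.*

*(a) If $T$ is firmly quasi-nonexpansive, then $\kappa\sum_nD_f(Tx_n,x_n)\le D_f(p,u)$.*

*(b) If $E$ is Euclidean, $f=\frac12\|\cdot\|^2$ and $T$ is quasi-nonexpansive, then $\kappa(1-\kappa)\sum_n\|x_n-Tx_n\|^2\le\|u-p\|^2$.*

*Proof.* In (a), convexity of $f^*$ gives $D_f(p,x_{n+1})\le D_f(p,x_n)-\kappa D_f(Tx_n,x_n)$. In (b), expanding the square gives $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\kappa(1-\kappa)\|x_n-Tx_n\|^2$. Sum over $n$. □

**Lemma 2.4.** *Let $K\ge1$, $P=2K+2$ and $\rho\in(0,1)$. There are $P$-periodic sequences $\{h_j\}_{j\in\mathbb Z}$ and $\{e_j\}_{j\in\mathbb Z}$ in $\mathbb R^P$ such that*
$$h_{j-1}-\rho h_j=\sqrt{1-\rho^2}\,e_j$$
*and $h_n,e_n,e_{n-1},\dots,e_{n-K}$ are orthonormal for every $n$.*

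*Proof.* Take unit vectors $a,b\in\mathbb R^2$ with $\langle a,b\rangle=\rho$. Starting from $a^{\otimes(K+1)}$, replace the factors by $b$ one at a time from left to right, and then restore them in the same order. This gives a $P$-periodic sequence $\{h_j\}$, whose span we embed isometrically in $\mathbb R^P$.

If $|i-j|\le K+1$, then $h_i$ and $h_j$ differ in exactly $|i-j|$ factors, so $\langle h_i,h_j\rangle=\rho^{|i-j|}$. Define $e_j$ by the stated formula. Then $\|e_j\|=1$ and $e_j\perp h_n$ for $0\le n-j\le K$. Since $e_n\in\operatorname{span}\{h_{n-1},h_n\}$, also $e_j\perp e_n$ for $1\le n-j\le K$. □

**Lemma 2.5.** *Let $Y$ be a finite-dimensional space, and let $\Phi:Y\to[0,\infty)$ be differentiable and strictly convex, with $\Phi(\pi)=0$ for some $\pi$. For a subspace $S$ write $\mu(S)=\min_S\Phi$. Suppose that $S$ has codimension at least two and that $\mu(S)>\beta+\varepsilon$, where $\beta,\varepsilon>0$. Let $G(S,\beta,\varepsilon)$ consist of the pairs $(\omega,\tau)\in S\times(Y\setminus S)$ satisfying*
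$$\mu(S+\mathbb R\tau)>\beta,\qquad\Phi(\tau)<\beta+\varepsilon,\qquad0<\Phi'(\tau)(\omega-\tau)<\Phi(\omega)-\Phi(\tau)-\varepsilon.\tag{2.2}$$
*Then $G(S,\beta,\varepsilon)$ is open in $S\times Y$, and every $\omega\in S$ occurs in one of its pairs.*

*Proof.* The function $\Phi$ is $C^1$, and it is coercive because it has a unique minimizer. Put $\psi(\tau)=\mu(S+\mathbb R\tau)$ for $\tau\notin S$. As an infimum of continuous functions, $\psi$ is upper semicontinuous. If $\tau_k\to\tau\notin S$, the minimizers $\xi_k+c_k\tau_k$, with $\xi_k\in S$, are bounded, and hence so are $c_k$ and $\xi_k$. Passing to subsequences gives lower semicontinuity. Thus $\psi$ is continuous, and openness follows.

Since $\mu(S)>0$, we have $\pi\notin S$, and $\psi(\pi)=0$. If $\xi$ minimizes $\Phi$ on $S$, then $\ker\Phi'(\xi)$ strictly contains $S$, and $\psi=\mu(S)$ on $\ker\Phi'(\xi)\setminus S$. The set $Y\setminus S$ is connected, so $\psi$ takes a value $b$ with
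$$\beta<b<\min\{\beta+\varepsilon,\ \mu(S)-\varepsilon\}.$$
Let $S'$ be the corresponding subspace and let $\tau_0$ minimize $\Phi$ on it. Then $\tau_0\notin S$. For $\omega\in S$ we have $\Phi'(\tau_0)(\omega-\tau_0)=0$ and $\Phi(\omega)-\Phi(\tau_0)>\varepsilon$.

Take $\tau=\tau_0+t(\omega-\tau_0)$ with $t>0$ small. Then $S+\mathbb R\tau=S'$, strict convexity gives $\Phi'(\tau)(\omega-\tau)>0$, and the other inequalities hold by continuity. □

## 3. Main Results

We work under the following conditions.

**Assumption 3.1.**

(A1) $E$ is a real reflexive Banach space and $f$ is a kernel on $E$.

(A2) The anchor is a constant $u\in E$, and $x_{-1}=x_0=x_1=u$.

(A3) The parameters $\alpha_{n,1},\alpha_{n,2},\gamma_n,\kappa_n$ are real, with $\alpha_{n,1}\ne-1$, $\gamma_n\ne1$ and $\kappa_n\ne0$.

**Algorithm.** For $n\ge1$, define $z_n$ and $x_{n+1}$ by
$$\begin{aligned}\nabla f(z_n)&=\nabla f(x_n)+\alpha_{n,1}\big(\nabla f(x_n)-\nabla f(x_{n-1})\big)+\alpha_{n,2}\big(\nabla f(x_{n-1})-\nabla f(x_{n-2})\big),\\ \nabla f(x_{n+1})&=\gamma_n\nabla f(u)+(1-\gamma_n)\big[(1-\kappa_n)\nabla f(z_n)+\kappa_n\nabla f(Tz_n)\big].\end{aligned}\tag{3.1}$$

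**Remark 3.2.**

(a) Take $C=E$, $A=0$ and $u_n=u$ in [6]. The projection and the resolvent become the identity, the solution set is $F(T)$, and the method is (3.1) with $\kappa_n=\delta(1-\lambda)$. Here $\delta,\lambda\in(0,1)$ are the balancing and relaxation parameters of [6]. Lower bounds for (3.1) are therefore lower bounds for that method.

(b) The proof in [6] treats the $\alpha_{n,i}$ as nonnegative and requires both inertial terms to be $o(\gamma_n)$. Condition (A3) allows all these choices and imposes no safeguard. It says only that each evaluation point uses the latest value of $T$.

(c) A bound for every parameter sequence in a given range covers every adaptive or randomized rule with values in that range.

**Theorem 3.3.** *Let $M\ge1$ and $\kappa\in(0,1]$. There are $d\in\mathbb N$ and $L>0$, depending only on $M$ and $\kappa$, with the following property. Let $E=\mathbb R^d$, $f=\frac12\|\cdot\|^2$ and $u=0$. For every $N\ge1$ there is an $L$-Lipschitz quasi-nonexpansive mapping $T:E\to E$ with $F(T)=\{p\}$ and $\|p\|=1$ such that, under (A2), every run of (3.1) with*
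$$\kappa_n=\kappa,\qquad|\alpha_{n,1}|,|\alpha_{n,2}|\le M,\qquad|1+\alpha_{n,1}|\ge\frac1M,\qquad0\le\gamma_n\le1-\frac1M\tag{3.2}$$
*satisfies*
$$\|z_n-Tz_n\|\ge\frac1{8\sqrt N}\qquad\text{and}\qquad\|x_n-p\|\ge\frac12\qquad(1\le n\le N).$$

*Proof.* We first study a model iteration in which the mapping depends on $n$. We then show that one Lipschitz mapping produces all of its runs.

Let $K\ge8$ be an integer, to be fixed in Step 3, and let $P=2K+2$. We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on $M$ and $\kappa$, and in particular not on $K$ or $N$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

**Step 1. The model iteration.** Put
$$\rho=\Big(1-\frac1{2N}\Big)^{1/2},\qquad\varepsilon=\frac1{4\sqrt N},$$
so that $\rho^{2N}\ge\frac12$. Let $d=3P+1$ and write $E$ as an orthogonal sum
$$E=\mathbb Rp\oplus\mathbb R^P\oplus B_1\oplus\dots\oplus B_P,$$
where $\|p\|=1$ and each $B_j$ is a copy of $\mathbb R^2$, indexed modulo $P$. Take $h_j,e_j\in\mathbb R^P$ from Lemma 2.4, and define
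$$g_j=(\cos\rho^j,\sin\rho^j)\in B_j,\qquad v_n=p+\rho^nh_n,\qquad\sigma_n=\frac{v_n}{\|v_n\|^2}$$
for $j\ge1$ and $n\ge0$. Then $1\le\|v_n\|^2\le2$ and
$$v_{n-1}=v_n+b_ne_n,\qquad b_n=\frac{\rho^{n-1}}{\sqrt{2N}}\in[2\varepsilon,3\varepsilon]\qquad(1\le n\le N).\tag{3.3}$$

Let $V(i,n)$ be the span of $v_n$ and of the vectors $e_j,g_j$ with $\max\{i,1\}\le j\le n$. By (3.3), $V(i,n-1)\subset V(i,n)$ when $\max\{i,1\}\le n$. If $i\ge n-K$, the spanning vectors are orthogonal. In that case $\sigma_n$ is the orthogonal projection of $p$ onto $V(i,n)$, and
$$\operatorname{dist}(p,V(i,n))^2=1-\|v_n\|^{-2}.\tag{3.4}$$

We use two orthogonal projections, both $P$-periodic in $n$ and both annihilating $v_n$:

- $Q_n$ projects onto $\operatorname{span}\{e_{n-K},\dots,e_n\}\oplus B_1\oplus\dots\oplus B_P$.
- $O_n$ projects onto the sum of the spaces $\mathbb Re_j\oplus B_j$ for the three oldest indices $j=n-K,\,n-K+1,\,n-K+2$.

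For $1\le n\le N$ and $z\in V(n-K,n-1)$, put
$$s=\max\{\varepsilon,\|Q_nz\|\},\qquad r=\|z-\sigma_n\|.$$
By (3.3) and (3.4),
$$r^2=\|z-p\|^2-\|\sigma_n-p\|^2\ge\|v_n\|^{-2}-\|v_{n-1}\|^{-2}\ge b_n^2/4\ge\varepsilon^2.$$
Also $\|Q_nz\|=\|Q_n(z-\sigma_n)\|\le r$. Hence $s\le r$. Set $\theta=s^2/(2r^2)\in(0,\frac12]$ and
$$R_n(z)=\frac s2g_n-\frac1\kappa O_nz-\theta\,(z-\sigma_n-O_nz).\tag{3.5}$$
The first term adds a new direction and the second erases the oldest ones. The third will make the step quasi-nonexpansive.

A *model run* is a run of (3.1), with parameters satisfying (3.2), in which $Tz_n$ is replaced by $z_n+R_n(z_n)$ for $n\le N$. Write $s_n,\theta_n$ for the values of $s,\theta$ at $z_n$, and put $m_n=(1-\gamma_n)(1-\kappa\theta_n)\in(0,1]$. Then
$$x_{n+1}=m_n(z_n-O_nz_n)+(1-\gamma_n)\kappa\Big(\theta_n\sigma_n+\frac{s_n}2g_n\Big).\tag{3.6}$$
Since $z_n$ is a combination of $x_n,x_{n-1},x_{n-2}$, induction from $z_1=0$ gives
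$$z_n\in V(n-K,n-1),\qquad x_{n+1}\in V(n-K+3,n).\tag{3.7}$$
In particular, model runs are well defined.

**Step 2. Consecutive scales are comparable.** By (3.6) and (3.7),
$$\langle x_{n+1},g_n\rangle=\tfrac12(1-\gamma_n)\kappa s_n,\qquad\langle x_n,g_n\rangle=\langle x_{n-1},g_n\rangle=0.\tag{3.8}$$
Therefore, for $n<N$,
$$s_{n+1}\ge|\langle z_{n+1},g_n\rangle|\ge\frac{\kappa}{2M^2}s_n.\tag{3.9}$$

For the reverse estimate, let $l\ge1$ and write $x_{l+1}=cv_l+Q_lx_{l+1}$. Formula (3.6) gives $\|Q_lx_{l+1}\|\le2s_l$ and $|c|\le|\langle z_l,p\rangle|+1$. By (3.3) and (3.7), $\langle z_l,e_l\rangle=b_l\langle z_l,p\rangle$. Hence $|c|b_l\le s_l+3\varepsilon\le4s_l$. For $l<n\le\min\{l+3,N\}$ we obtain
$$\|Q_nx_{l+1}\|\le|c|\,\|v_l-v_n\|+2s_l\le14s_l.\tag{3.10}$$
Applying this to the nonzero vectors among $x_n,x_{n-1},x_{n-2}$ and using (3.9), we get $s_n\lesssim s_{n-1}$. Thus
$$s_n\asymp s_{n-1}\asymp|\langle z_n,g_{n-1}\rangle|\qquad(2\le n\le N).\tag{3.11}$$

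**Step 3. The oldest components are small.** We claim that
$$\|O_nz_n\|\lesssim\frac{s_n}{\sqrt{K-7}}\qquad(1\le n\le N).\tag{3.12}$$
By (3.7), it suffices to estimate $\langle z_n,w\rangle$ for $w\in\{e_j,g_j\}$, where $j\ge1$ and $n-K\le j\le n-K+2$.

Fix $i$ with $j\le i\le j+K-8$. By (3.8), (3.10) and (3.11), the matrix
$$\big(\langle x_{i+1+a},g_{i+b}\rangle\big)_{0\le a,b\le2}$$
is triangular, its diagonal entries are $\asymp s_i$, and all its entries have modulus $\lesssim s_i$. Since $w$ lies in the range of $Q_{i+3}$, we also have $|\langle x_{i+1+a},w\rangle|\lesssim s_i$ for $a=0,1,2$. Solving the triangular system gives numbers $c_0,c_1,c_2$, of modulus $\lesssim1$, such that
$$w'=w-c_0g_i-c_1g_{i+1}-c_2g_{i+2}$$
is orthogonal to $x_{i+1},x_{i+2},x_{i+3}$.

For $i+3\le l\le j+K-3$, the vector $w'$ is orthogonal to $\sigma_l$, to $g_l$ and to the range of $O_l$. Thus (3.6) gives $\langle x_{l+1},w'\rangle=m_l\langle z_l,w'\rangle$. By induction, $\langle z_l,w'\rangle=0$ for all these $l$. In particular, for $j+K-5\le l\le j+K-3$,
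$$\langle z_l,w\rangle^2\lesssim\sum_{b=0}^2\langle z_l,g_{i+b}\rangle^2.$$
Now sum over the $K-7$ values of $i$. The vectors on the right are orthonormal and lie in the range of $Q_l$, and each is counted at most three times. Hence
$$(K-7)\langle z_l,w\rangle^2\lesssim s_l^2\qquad(j+K-5\le l\le j+K-3).\tag{3.13}$$

The point $z_n$ is a combination, with coefficients of modulus $\lesssim1$, of the vectors $x_{l+1}$ with $n-3\le l\le n-1$. These indices satisfy $j+K-5\le l\le j+K-1$. If $l\le j+K-3$, then $\langle x_{l+1},w\rangle=m_l\langle z_l,w\rangle$ and (3.13) applies. Otherwise $w$ lies in the range of $O_l$, and $\langle x_{l+1},w\rangle=0$. Together with (3.11), this proves (3.12).

The constant in (3.12) does not depend on $K$. We can therefore fix $K=K(M,\kappa)$ so that every model run satisfies
$$\|O_nz_n\|\le\frac\kappa2s_n\qquad(1\le n\le N).\tag{3.14}$$

Let $Z_n$ be the set of all values of $z_n$ in model runs. For $z\in Z_n$, the three terms on the right of
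$$z+R_n(z)-\sigma_n=(1-\theta)(z-\sigma_n-O_nz)+\Big(1-\frac1\kappa\Big)O_nz+\frac s2g_n$$
are orthogonal. By (3.14), the squared norm of their sum is at most $(1-\theta)r^2+s^2/4+s^2/4=r^2$. Both $z$ and $z+R_n(z)$ belong to $V(n-K,n)$, onto which $p$ projects at $\sigma_n$. Consequently,
$$\|z+R_n(z)-p\|\le\|z-p\|.\tag{3.15}$$
Moreover, $\langle R_n(z),g_n\rangle=s/2$, and each term in (3.5) has norm at most $s/2$. Thus
$$\frac\varepsilon2\le\|R_n(z)\|\le\frac32s.\tag{3.16}$$

**Step 4. The Lipschitz estimate.** Let $z\in Z_n$ and $z'\in Z_k$, where $n,k\le N$. Put $\Delta=\|z-z'\|$, and let primes denote the quantities attached to $z'$. We claim that
$$\|R_n(z)-R_k(z')\|\lesssim\Delta.\tag{3.17}$$
This is trivial if $n=k=1$. If $k=1<n$, then $z'=0$, and (3.11) gives $s'=\varepsilon\le s\lesssim\Delta$, so (3.16) suffices. We may therefore assume that $n,k\ge2$.

**Case 1: $n\not\equiv k\pmod P$.** Among the blocks, $z$ can have nonzero components only in $B_{n-K},\dots,B_{n-1}$, and $z'$ only in $B_{k-K},\dots,B_{k-1}$. Since $P>2K$, it is impossible that $B_{n-1}$ occurs in the second list while $B_{k-1}$ occurs in the first. By symmetry, assume that $z'\perp B_{n-1}$. Then (3.11) gives
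$$s\lesssim|\langle z-z',g_{n-1}\rangle|\le\Delta,\qquad s'\lesssim|\langle z',g_{k-1}\rangle|\le\Delta+s\lesssim\Delta.$$
Now (3.17) follows from (3.16).

**Case 2: $n\equiv k\pmod P$.** Here $Q_n=Q_k$, $O_n=O_k$ and $h_n=h_k$. Put $t=|\rho^n-\rho^k|$ and $o=O_nz$. Then
$$|s-s'|\le\Delta,\qquad\|o-o'\|\le\Delta,\qquad\|g_n-g_k\|\le t,\qquad\|\sigma_n-\sigma_k\|=\frac{\|v_n-v_k\|}{\|v_n\|\,\|v_k\|}\le t.\tag{3.18}$$

The components of $z$ and $z'$ in $B_{n-1}$ are multiples of $g_{n-1}$ and $g_{k-1}$. These two vectors form the angle $t/\rho\in[t,1]$. By (3.11),
$$st\lesssim|\langle z,g_{n-1}\rangle|\sin(t/\rho)\le\Delta.\tag{3.19}$$
Next, $\langle z,h_n\rangle=\rho^n\langle z,p\rangle$ and $\langle z',h_n\rangle=\rho^k\langle z',p\rangle$. Subtraction gives $t|\langle z,p\rangle|\le2\Delta$.

Put $\phi=s/r\le1$ and $\nu=(z-\sigma_n)/r$. Since $\frac12\le\langle\sigma_n,p\rangle\le r+|\langle z,p\rangle|$, we have
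$$\phi t\le2st+2t|\langle z,p\rangle|\lesssim\Delta.$$
The vectors $z-\sigma_n$ and $z'-\sigma_k$ differ by at most $\Delta+t$. Hence $\|\nu-\nu'\|\le2(\Delta+t)/r$. Using $\phi'\le1$, we also get $|\phi-\phi'|\le(2\Delta+t)/r$. It follows that
$$s\big(|\phi-\phi'|+\|\nu-\nu'\|\big)\le\phi\,(4\Delta+3t)\lesssim\Delta.\tag{3.20}$$
Finally, (3.5) can be written as
$$R_n(z)=\frac s2g_n-\frac o\kappa-\frac12s\phi\nu+\frac12\phi^2o,\qquad\|o\|\le s.$$
Comparing the four terms with those of $R_k(z')$ by means of (3.18)–(3.20) proves (3.17).

**Step 5. The mapping.** Let $Z=Z_1\cup\dots\cup Z_N$. By (3.17), the rule $T_0z=z+R_n(z)$ for $z\in Z_n$ defines a single-valued mapping on $Z$ with Lipschitz constant $\lesssim1$. By Kirszbraun's theorem [8], it extends to $E$ with the same constant. Let $Tx$ be the point nearest to $T_0x$ in the closed ball with centre $p$ and radius
$$\max\{0,\ \|x-p\|-\operatorname{dist}(x,Z)\}.$$
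Projection onto a ball is $1$-Lipschitz in the point and in the radius. Thus $T$ is $L$-Lipschitz with $L\lesssim1$.

By (3.15), $T=T_0$ on $Z$. Clearly $Tp=p$ and $\|Tx-p\|\le\|x-p\|$, with strict inequality outside $\overline Z\cup\{p\}$. By (3.16) and continuity, $T$ has no fixed point in $\overline Z$. Hence $F(T)=\{p\}$ and $T$ is quasi-nonexpansive. Being continuous on a finite-dimensional space, it is also demiclosed.

By induction, the first $N$ steps of every run of (3.1) satisfying (3.2) coincide with those of the model run with the same parameters. The residual bound is (3.16). For $n\le N$, (3.4) and (3.7) give $\|x_n-p\|^2\ge1-(1+\rho^{2N})^{-1}\ge\frac13$. □

The hypotheses of [6] do not require $T$ to be continuous. In that generality we can remove the bounds on the parameters, treat every kernel, and cover all $n$ with one mapping.

**Theorem 3.4.** *Assume (A1) and (A2). Let $p\in E$, and let $\varepsilon_n>0$ satisfy $\sum_n\varepsilon_n<D_f(p,u)$. Consider the inequalities*
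$$D_f(Tz_n,z_n)>\varepsilon_n\qquad\text{and}\qquad D_f(p,x_n)>\sum_{k\ge n}\varepsilon_k\qquad\text{for all }n\ge1.\tag{3.21}$$

*(a) Let $\dim E\ge6$ and $\kappa\in(0,1]$. There is a Borel, demiclosed, firmly quasi-nonexpansive mapping $T$ with $F(T)=\{p\}$ such that (3.21) holds for all parameters satisfying (A3) with $\kappa_n=\kappa$.*

*(b) Let $\dim E\ge12$. There is a demiclosed, firmly quasi-nonexpansive mapping $T$ with $F(T)=\{p\}$ such that (3.21) holds for all parameters satisfying (A3).*

*Proof.* Put $\beta_n=\sum_{k\ge n}\varepsilon_k$. Choose a subspace $Y\subset E^*$ containing $\pi=\nabla f(p)-\nabla f(u)$, of dimension six in (a) and twelve in (b). For $\xi\in Y$, set
$$J\xi=\nabla f^*(\nabla f(u)+\xi),\qquad\Phi(\xi)=D_f(p,J\xi).$$
The function $\Phi$ differs from $f^*(\nabla f(u)+\cdot)$ by an affine function, so it satisfies the hypotheses of Lemma 2.5. Its derivative is $\Phi'(\tau)\xi=\langle\xi,J\tau-p\rangle$. By (2.1),
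$$D_f(J\tau,J\omega)=\Phi(\omega)-\Phi(\tau)-\Phi'(\tau)(\omega-\tau).\tag{3.22}$$

We build a tree. Each node $a$ has a level and a finite list of vectors of $Y$. Let $S_a$ be the span of the list, let $S_a^-$ be the span of all its entries except the first, and put $W_a=S_a\setminus S_a^-$. The root has level one and a list of zeros, and for the root we put $W_a=\{0\}$ instead. We maintain two properties.

(i) If $a$ has level $n$, then $\mu(S_a)>\beta_n$.

(ii) When a node $a$ is added, its first entry lies outside $S_a^-+S_b$ for every existing node $b$.

The root satisfies (i) by hypothesis. Property (i) allows us to define $G_a=G(S_a,\beta_{n+1},\varepsilon_n)$. Property (ii) gives $W_a\cap S_b=\emptyset$ for every earlier node $b$, so the sets $W_a$ are pairwise disjoint. To each $\omega\in W_a$ we shall assign a vector $\tau(\omega)$ with $(\omega,\tau(\omega))\in G_a$.

**Case 1: construction for (a).** The lists have length three. The nodes are indexed by finite words of positive integers, enumerated in a sequence in which each word follows its prefixes.

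Suppose that $a$ has been constructed, with level $n$ and list $(y_0,y_1,y_2)$. By Lemma 2.5, the set
$$\big\{(\omega,y)\in S_a\times Y:\ \big(\omega,\ \omega+(y-\omega)/\kappa\big)\in G_a\big\}$$
is open and projects onto $S_a$. It therefore contains nonempty open rectangles $U_i\times U_i'$, $i\ge1$, such that the sets $U_i$ cover $S_a$.

When the word $ai$ is reached, choose $y^{ai}\in U_i'$ outside the subspaces $\operatorname{span}\{y_0,y_1\}+S_b$, where $b$ runs over the existing nodes. This is possible because there are finitely many such subspaces, each of dimension at most five. Give $ai$ the level $n+1$ and the list $(y^{ai},y_0,y_1)$. Then (ii) holds. Also $S_{ai}\subset S_a+\mathbb R\tau$ for some $(\omega,\tau)\in G_a$, so (2.2) gives (i).

For $\omega\in W_a$, take the least $i$ with $\omega\in U_i$ and put $\tau(\omega)=\omega+(y^{ai}-\omega)/\kappa$. Thus
$$(1-\kappa)\omega+\kappa\tau(\omega)=y^{ai}.\tag{3.23}$$

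**Case 2: construction for (b).** The lists have length six. Let $\mathfrak c$ be the first ordinal of the cardinality of the continuum. Enumerate $Y$ in a sequence of length $\mathfrak c$ in which every point occurs cofinally often.

Consider a stage at which the listed point is $\omega$. Do nothing unless $\omega\in W_a$ for an existing node $a$ and $\tau(\omega)$ is still undefined. In that case, let $(y_0,\dots,y_5)$ be the list of $a$. Choose $\tau(\omega)$ in the nonempty open set $\{\tau:(\omega,\tau)\in G_a\}$, outside all the subspaces
$$\operatorname{span}\{\omega,y_0,\dots,y_3\}+S_b,\qquad b\text{ an existing node}.$$
There are fewer than $\mathfrak c$ of these, each of dimension at most eleven. The open set contains an arc of a curve $t\mapsto\tau_0+(t,t^2,\dots,t^{12})$, and such a curve meets every proper subspace in finitely many points. Hence the choice is possible.

Add a child of $a$, one level higher, with the list $(\tau(\omega),\omega,y_0,\dots,y_3)$. Properties (i) and (ii) hold as in Case 1. By cofinality, $\tau$ is eventually defined at every point of every $W_a$.

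**The mapping.** In both cases put $T(J\omega)=J\tau(\omega)$ for $\omega\in\bigcup_aW_a$, and $Tx=p$ at all other points. In Case 1, $\tau$ is affine on each of countably many Borel sets, so $T$ is Borel.

Say that $x=J\omega$ has level $n$ if $\omega\in W_a$ for a node $a$ of level $n$. For such $x$, (2.2) and (3.22) give
$$D_f(Tx,x)>\varepsilon_n,\qquad D_f(p,Tx)<\beta_n,\qquad D_f(p,Tx)+D_f(Tx,x)\le D_f(p,x).\tag{3.24}$$
By (i), $\pi$ lies in no $S_a$, so $Tp=p$. Hence $F(T)=\{p\}$ and $T$ is firmly quasi-nonexpansive.

To prove demiclosedness, suppose that $q_k\rightharpoonup q$ and $\|q_k-Tq_k\|\to0$. Since $\nabla f$ is bounded on bounded sets,
$$D_f(Tq_k,q_k)\le\|\nabla f(Tq_k)-\nabla f(q_k)\|\,\|Tq_k-q_k\|\to0.$$
By (3.24), each level occurs for only finitely many $k$. As $\beta_n\to0$, it follows that $D_f(p,Tq_k)\to0$. Lemma 2.1 gives $Tq_k\to p$, so $q=p$.

**The runs.** In the coordinates $x_n=J\xi_n$, $z_n=J\omega_n$ and $Tz_n=J\tau_n$, the scheme (3.1) starts from zero and reads
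$$\begin{aligned}\omega_n&=(1+\alpha_{n,1})\xi_n+(\alpha_{n,2}-\alpha_{n,1})\xi_{n-1}-\alpha_{n,2}\xi_{n-2},\\ \xi_{n+1}&=(1-\gamma_n)\big((1-\kappa_n)\omega_n+\kappa_n\tau_n\big).\end{aligned}$$
We show by induction that there is a node $a$ of level $n$ with $\xi_n\in S_a$ and $\omega_n\in W_a$. For $n=1$ this is the root.

Given $a$, let $a'$ be the child used to define $\tau(\omega_n)$. In Case 1, (3.23) and the induction show that $\xi_{n+1},\xi_n,\xi_{n-1}$ are multiples of the three entries of the list of $a'$, the first multiplier being $1-\gamma_n$. In Case 2, the list of $a'$ is
$$(\tau_n,\omega_n,\tau_{n-1},\omega_{n-1},\tau_{n-2},\omega_{n-2}),$$
where terms with nonpositive index are zero. In both cases, (A3) gives $\xi_{n+1}\in S_{a'}\setminus S_{a'}^-$, while $\xi_n,\xi_{n-1}\in S_{a'}^-$. Since $\alpha_{n+1,1}\ne-1$, we obtain $\omega_{n+1}\in W_{a'}$.

The inequalities (3.21) now follow from (3.24) and (i). □

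**Corollary 3.5.** *Assume (A1) and (A2), and let $p\ne u$. Let $\mathcal T$ be the class of demiclosed, firmly quasi-nonexpansive mappings with $F(T)=\{p\}$.*

*(a) Let $\dim E\ge6$, $\kappa\in(0,1]$ and $0<a_n\to0$. There are a Borel mapping $T\in\mathcal T$ and an index $n_0$ such that $D_f(p,x_n)>a_n$ for all $n\ge n_0$ and all parameters satisfying (A3) with $\kappa_n=\kappa$.*

*(b) If $\dim E\ge12$, then for every $N\ge1$,*
$$\sup_{T\in\mathcal T}\ \inf\ \min_{1\le n\le N}D_f(Tz_n,z_n)=\frac{D_f(p,u)}N,$$
*where the infimum is over all parameter sequences satisfying (A3).*

*Proof.* For (a), choose a strictly decreasing sequence $\beta_n\to0$ with $\beta_1<D_f(p,u)$ and $\beta_n\ge a_n$ for large $n$. Apply Theorem 3.4(a) with $\varepsilon_n=\beta_n-\beta_{n+1}$.

For (b), the upper bound is Lemma 2.3(a), with $\kappa_n=1$ and $\alpha_{n,i}=\gamma_n=0$. For the lower bound, apply Theorem 3.4(b) with $\varepsilon_1=\dots=\varepsilon_N$ just below $D_f(p,u)/N$ and a sufficiently small tail. □

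## 4. Discussion and Conclusion

Table 1. Comparison of lower bounds

| Source | Coefficients covered | Instance chosen | Dimension |
|---|---|---|---|
| [13, 14] | All span methods | Before the coefficients | Grows with $N$ |
| [1, 7] | Independent of the instance | After the coefficients | Fixed |
| Theorem 3.3 (Lipschitz $T$, Euclidean kernel) | All satisfying (3.2) | After $M,\kappa,N$; before $\alpha_{n,i},\gamma_n$ | $d(M,\kappa)$ |
| Theorem 3.4(a) (Borel $T$, any kernel) | All satisfying (A3) with $\kappa_n=\kappa$ | After $\kappa$; before $\alpha_{n,i},\gamma_n$ | Any $\ge6$ |
| Theorem 3.4(b) (any kernel) | All satisfying (A3) | Before all parameters | Any $\ge12$ |

**Discussion.** The first two rows of Table 1 concern other problem classes and are listed for their order of quantifiers.

For $\kappa=\delta(1-\lambda)\in(0,1)$, Lemma 2.3(b) shows that the plain Mann iteration reaches a residual of order $N^{-1/2}$. By Theorem 3.3, no choice of inertia and anchoring within (3.2) improves this order, even when the dimension and the Lipschitz constant stay bounded as $N\to\infty$. The obstruction belongs to the scheme, because the ellipsoid method is geometrically fast on the same class [4].

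Corollary 3.5(a) shows that no rate can be added to the strong convergence statement of [6] under its hypotheses. This holds already in dimension six, even if the safeguard is removed and the inertial and anchoring parameters are optimized for the given mapping.

**Remark 4.1 (Scope).**

(i) The results concern exact runs with $\eta=0$ and a constant anchor. Some restriction on the anchors $u_n\to u$ allowed in [6] is necessary, since a rule that knows $T$ could take $u_1=p$.

(ii) The degenerate values excluded by (A3) are not covered. We do not claim that the dimensions are minimal, or that $d$ and $L$ in Theorem 3.3 can be made independent of $M$ and $\kappa$.

(iii) The mappings in Theorem 3.4 need not be continuous, and part (b) uses the axiom of choice.

(iv) We make no claim for nonexpansive $T$, or for the variational inequality alone. For nonexpansive mappings of a Hilbert space, anchoring gives a residual of order $1/N$ [14].

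### Concluding Remark

Within the parameter ranges treated here, the two inertial terms cannot improve the worst-case order of the residual for Bregman demigeneralized mappings, however they are tuned. A proof of a better order for this method must therefore leave these ranges or assume more about the problem. In Euclidean space, arbitrary fixed bounds on the dimension and on the Lipschitz constant are not enough for the range (3.2).
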